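# A sharp mismatch–gain trade-off for approximate immersion of discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what an approximate linear immersion costs when the attractor contains unstable motion. To $m$ Lipschitz observables we attach a rank $r\le m$, defined from pairs of admissible trajectories that approach each other exponentially in backward time. If $r\ge1$, every linear recurrence for these observables, of any length, with worst-case mismatch $\delta$ and total coefficient size $\kappa$, satisfies
$$\delta\ge c\,\kappa^{-(m-r)/r}(\log 2\kappa)^{-1/2}.$$
The exponent is optimal for all $r<m$. The logarithm can be removed for $r=1$ and $r=m$, but not for $(m,r)=(6,4)$. For a $C^2$ system whose derivatives grow exponentially on a uniform attractor interior to the constraint set, the mismatch has a positive floor in generic coordinates. Yet once one stable state is appended, an arbitrarily small change of coordinates makes the optimal mismatch tend to zero.

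## 1 Introduction

Immersion represents a nonlinear system as the projection of a larger linear one, so that linear tools become available. Since exact immersions are rare, one fits a linear recurrence to the iterates of the dynamics. This is the discrete-time counterpart of polyflow approximation [2], and it is closely related to Hankel dynamic mode decomposition [3]. Wang, Jungers and Ong [1] use such recurrences to compute invariant sets. They prove that the best worst-case mismatch $\delta_M^*$ tends to zero with the horizon $M$, provided that nearby trajectories stay close forever. This hypothesis excludes multistability through a saddle, as well as chaos. We ask: *can the mismatch still be made small in the presence of unstable trajectories, and how large must the coefficients then be?*

Known results do not settle this. Liu, Ozay and Sontag [4] exclude continuous one-to-one exact immersions for flows on a path-connected set with precompact trajectories and several, at most countably many, limit sets. They also study limits of learned immersions of fixed dimension. Koltai and Kunde [5] characterize mean-square predictability of a scalar observable by Szegő's theorem, and show that it is generic among measure-preserving systems. Dogariu, Brahmbhatt and Hazan [6] give linear prediction guarantees for nonexpansive dynamics. We know of no earlier sharp relation between mismatch and coefficient size that is uniform in the horizon.

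Several of our tools come from the theory of stationary vector processes. The use of determinants follows Wiener and Masani [7]. A rank-deficient process can be predictable although each component alone is not; see [8] and the discussion by Chen, Karlsson and Georgiou [9]. Georgiou and Lindquist [10] showed that sampling raises the rank of linear stochastic models. Our setting is deterministic, nonlinear and worst-case, and a single unstable equilibrium on the attractor suffices.

We make three contributions. First, we prove the trade-off in the abstract (Theorem 1). For the problem in [1], with a $C^2$ system in $\mathbb R^n$ whose derivatives grow exponentially on the attractor, it gives $\delta\kappa^{n-1}\ge c$ without any genericity condition. Second, we show that such systems have a positive mismatch floor in generic coordinates. The floor also exists in the given coordinates for two standard families (Theorems 2 and 3). Third, we construct observables that attain the exponents (Theorem 4). Consequently, every $C^1$ system satisfying the remaining hypotheses of [1] has $\delta_M^*\to0$ after one state is added and the coordinates are slightly changed.

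Section 2 fixes the setting. Section 3 proves the lower bounds and Section 4 their optimality. Consequences for computation and examples follow in Sections 5 and 6, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbb B_n$ for the closed unit ball. For a sequence $u=(u_t)_{t\in\mathbb Z}$ of vectors or matrices, $\|u\|_{\ell^\infty}=\sup_t\|u_t\|$, $\|u\|_{\ell^1}=\sum_t\|u_t\|$ and $\hat u(z)=\sum_tu_tz^t$. Convolution is denoted by $*$, and a Laurent polynomial is identified with its coefficient sequence. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, and consider
$$x(t+1)=f(x(t)),\qquad x(t)\in X .$$
Put $O_k=\{x:f^\ell(x)\in X,\ 0\le\ell\le k\}$. The maximal admissible invariant set is $O_\infty=\bigcap_kO_k$. The hypotheses of [1] are the following.

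- **(A1)** $f$ is Lipschitz on $X$.
- **(A2)** $X$ is compact, and some invariant subset of $X$ has interior points.
- **(A3)** For some set $\mathcal A$, some $\epsilon>0$ and some $\mathcal{KL}$ function $\beta$, we have $\mathcal A+\epsilon\mathbb B_n\subset X$ and $\operatorname{dist}(f^t(x),\mathcal A)\le\beta(\operatorname{dist}(x,\mathcal A),t)$ on $X$.
- **(A4)** For some $k$ and some $\mathcal K$ function $\alpha$, we have $\|f^t(x)-f^t(y)\|\le\alpha(\|x-y\|)$ for all $x,y\in O_k$ and $t\ge0$.

Throughout, (A1) and (A2) are in force. We invoke (A3) where it is needed.

A *dictionary* is a map $g:\mathbb R^n\to\mathbb R^m$ that is Lipschitz on $X$. A *recurrence* is a list $\gamma_0,\dots,\gamma_M\in\mathbb R^{m\times m}$. Its *mismatch* and *gain* are
$$\delta=\max_{x\in O_{M+1}}\Big\|g(f^{M+1}(x))-\sum_{\ell=0}^M\gamma_\ell\, g(f^\ell(x))\Big\|,\qquad \kappa=1+\sum_{\ell=0}^M\|\gamma_\ell\| .$$
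We encode it by $P(z)=I-\sum_\ell\gamma_\ell z^{M+1-\ell}$, so that $P(0)=I$ and $\kappa=\|P\|_{\ell^1}$.

Let $\delta_M^*(g)$ be the infimum of the mismatch at horizon $M$. Padding a recurrence with a zero coefficient shows that this is nonincreasing in $M$. Its limit $\delta^*_\infty(g)$ is called the *floor*. The quantity $\delta_M^*$ of [1] is $\delta^*_M(\mathrm{id})$, and if $g$ is a diffeomorphism, $\delta_M^*(g)$ is the same quantity in the coordinates $g(x)$. Lemma 1 of [1] states that (A1)–(A4) imply $\delta^*_\infty(\mathrm{id})=0$.

A *complete trajectory* is a sequence $(x_t)_{t\in\mathbb Z}$ in $X$ with $x_{t+1}=f(x_t)$. Such trajectories fill the nonempty compact invariant set $\Lambda=\bigcap_tf^t(O_\infty)$. Under (A3), any backward trajectory in $X$ lies in $\overline{\mathcal A}$, and therefore extends to a complete one. In particular, $\Lambda+\epsilon\mathbb B_n\subset X$. For $f$ of class $C^1$, submultiplicativity allows us to define
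$$\rho=\lim_{t\to\infty}\max_{x\in\Lambda}\|Df^t(x)\|^{1/t}=\inf_{t\ge1}\max_{x\in\Lambda}\|Df^t(x)\|^{1/t}.$$
Our instability hypothesis is

- **(A5)** $f$ is $C^2$ and $\rho>1$.

For example, $\rho>1$ whenever $X$ contains an equilibrium or a periodic orbit with a multiplier outside the closed unit disc.

**Proposition 1.** *Suppose (A3) holds and $f$ is $C^2$.*

*(i) If $\rho<1$, then (A4) holds.*

*(ii) If $\rho>1$, there are $a>1$ and complete trajectories $x^\sigma$, $0\le\sigma\le\sigma_0$, such that $\sigma\mapsto x_0^\sigma$ is continuous and nonconstant, and $\|x^\sigma_t-x^0_t\|\le2\sigma a^t$ for $t\le0$. In particular, (A4) fails.*

Part (ii) is a weak form of the unstable manifold theorem for maps [11]. The appendix gives a direct proof of both parts.

## 3 Mismatch and gain of approximate immersions

### 3.1 The unstable rank

Let $\mathcal S$ be the class of bounded sequences $u$ such that $\|u_t\|\le C\theta^{|t|}$ for $t\le0$, for some $C$ and some $\theta\in(0,1)$. Then $\hat u$ is analytic in the annulus $\theta<|z|<1$.

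**Definition 1.** Two complete trajectories $x,x'$ form an *unstable pair* if $x-x'\in\mathcal S$. Let $\mathcal U(g)\subset\mathcal S$ be the linear span of the sequences $(g(x_t)-g(x_t'))_t$ over all unstable pairs. The *unstable rank* $r(g)$ is the largest $r$ for which there is an $m\times r$ matrix sequence $U$, with columns in $\mathcal U(g)$, such that some $r\times r$ minor of $\hat U$ is not identically zero. If $\mathcal U(g)=\{0\}$, we set $r(g)=0$.

The space $\mathcal U(g)$ is shift invariant. For fixed pairs and fixed $z$, the matrix $\hat U(z)$ is linear in $g$ and bounded by a multiple of the Lipschitz constant of $g$. Hence a perturbation with sufficiently small Lipschitz constant cannot lower the rank.

Along a complete trajectory, the sequence $P*g(x)$ consists of residuals of the recurrence. Therefore
$$\|P*u\|_{\ell^\infty}\le C_u\,\delta\qquad(u\in\mathcal U(g)),\tag{1}$$
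where $C_u$ does not depend on the recurrence or its horizon.

The next lemma removes an exponentially small past with a fixed summable filter.

**Lemma 1.** *Let $W\in\mathcal S$ be a square matrix sequence with $\det\hat W\not\equiv0$. There is a summable complex matrix sequence $Q$ with $(W*Q)_t=0$ for $t<0$ and $(W*Q)_0=I$.*

Proof: Choose a circle $|z|=\varrho<1$ in the annulus on which $\det\hat W$ has no zero. We use the Gohberg–Krein factorization theorem [12]. It states that a matrix Laurent series that is absolutely convergent and invertible on a circle can be written there as $W_+DW_-$, with $D=\operatorname{diag}(z^{k_i})$ and $k_i\in\mathbb Z$. Here $W_+^{\pm1}$ are absolutely convergent series in nonnegative powers, and $W_-^{\pm1}$ are absolutely convergent series in nonpositive powers.

Factor $\hat W$ in this way and put $\hat Q=W_-^{-1}D^{-1}W_+(0)^{-1}$. Then $Q_t=0$ for large positive $t$, and $\sum_t\|Q_t\|\varrho^t<\infty$. Since $\varrho<1$, the sequence $Q$ is summable. Finally, $\hat W\hat Q=W_+W_+(0)^{-1}$ has the required coefficients. $\Box$

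**Lemma 2.** *Let $U$ have columns in $\mathcal U(g)$. Suppose $\hat U=N\hat W$, where $N\ne0$ is a polynomial matrix and $W$ is as in Lemma 1. Then $\delta_\infty^*(g)>0$.*

Proof: Let $N_j$ be the first nonzero coefficient of $N$. The sequence $U*Q=N*(W*Q)$ vanishes before time $j$ and equals $N_j$ at time $j$. Since $P(0)=I$, inequality (1) gives
$$\|N_j\|=\|(P*U*Q)_j\|\le C\delta\|Q\|_{\ell^1}$$
for every recurrence. $\Box$

### 3.2 A lower bound for every horizon

**Theorem 1.** *Let $g:\mathbb R^n\to\mathbb R^m$ be a dictionary with $r=r(g)\ge1$. There is $c>0$, depending only on $f$, $X$ and $g$, such that every recurrence of every horizon satisfies:*

*(i) $\delta\ge c\,\kappa^{-(m-r)/r}(\log2\kappa)^{-1/2}$;*

*(ii) $\delta\ge c\,\kappa^{-(m-1)}$;*

*(iii) $\delta\ge c$ if $r=m$.*

Proof: (i) Take $U$ as in Definition 1, with decay rate $\theta$. Complete it by a constant $m\times(m-r)$ matrix $Y$ so that $d(z)=\det[\hat U(z),Y]\not\equiv0$. With $E=P*U$,
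$$d(z)\det P(z)=\det[\hat E(z),P(z)Y].\tag{2}$$

Write $\langle\cdot\rangle_\varrho$ for the mean over $|z|=\varrho$, where $\sqrt\theta\le\varrho<1$. Jensen's formula gives $\langle\log|\det P|\rangle_\varrho\ge\log|\det P(0)|=0$. The mean $\langle\log|d|\rangle_\varrho$ is a finite convex function of $\log\varrho$ on $(\log\theta,0)$. It lies above a supporting line, so it is bounded below independently of $\varrho$.

By Hadamard's inequality, the right side of (2) has modulus at most $C\kappa^{m-r}\|\hat E(z)\|^r$. Taking logarithms and means, and then using concavity of the logarithm and Parseval's identity, we obtain
$$c\le\kappa^{m-r}\Big(\sum_t\|E_t\|^2\varrho^{2t}\Big)^{r/2}.\tag{3}$$

By (1), $\|E_t\|\le C\delta$ for all $t$. For $t\le0$ we also have
$$\|E_t\|\le\sum_{j\ge0}\|P_j\|\,\|U_{t-j}\|\le C\kappa\theta^{|t|}.$$
Let $K\ge2/\log(1/\theta)$ be an integer and put $\varrho=e^{-1/K}$. Use the first bound for $t\ge-K$ and the second for $t<-K$. Since $\sum_{t\ge-K}\varrho^{2t}\le CK$ and $\theta^2/\varrho^2\le\theta$, inequality (3) yields
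$$c_1\kappa^{-2(m-r)/r}\le K\delta^2+\kappa^2\theta^K,$$
with $c_1>0$ independent of $K$ and $P$. Choose $K=\lceil C_1\log2\kappa\rceil$. If the constant $C_1$ is large enough, the last term is at most half of the left side for every $\kappa\ge1$. This proves (i).

(ii) Take $u\in\mathcal U(g)$ with a nonzero scalar component $v$, and put $p=\det P$. Since $p*u=\operatorname{adj}(P)*(P*u)$, inequality (1) gives $\|p*v\|_{\ell^\infty}\le C\kappa^{m-1}\delta$. Apply Lemma 1 to $v$. As $p(0)=1$,
$$1=|(p*v*Q)_0|\le C\|Q\|_{\ell^1}\kappa^{m-1}\delta .$$

(iii) Apply Lemma 2 with $N=I$. $\Box$

**Corollary 1.** *Suppose (A3) and (A5) hold. There is $c>0$ such that every recurrence for the state $g(x)=x$ satisfies $\delta\kappa^{n-1}\ge c$.*

Proof: Proposition 1(ii) gives $r(\mathrm{id})\ge1$, so Theorem 1(ii) applies. $\Box$

### 3.3 Systems with a positive floor

We first show that full rank is typical.

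**Theorem 2.** *Suppose (A3) and (A5) hold, and let $m\ge1$. There is a compactly supported $C^\infty$ map $p:\mathbb R^n\to\mathbb R^m$ such that, for every dictionary $g$, we have $r(g+sp)=m$ for all but at most $m$ real numbers $s$. Hence the floor is positive on an open dense set of dictionaries, in the Lipschitz topology as well as in the $C^1$ topology.*

Proof: Take the trajectories of Proposition 1(ii) and fix a real $z\in(1/a,1)$. Some coordinate of $x_0^\sigma$ ranges over a nontrivial interval. By the Borel–Cantelli lemma on that interval, uncountably many distinct points $y=x_0^\sigma$ satisfy
$$\|y-x^0_{-k}\|\ge k^{-2}\quad\text{for all large }k.\tag{4}$$
Among these, choose $y_j=x_0^{\sigma_j}$ successively for $j=1,\dots,m$, so that $y_j$ lies neither on $x^0$ nor on $x^{\sigma_i}$ for any $i<j$. Each choice excludes only countably many points.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth and supported in $\mathbb B_n$, with $\chi(0)=1$. Put $p_j(x)=\chi((x-y_j)/\eta)$. The pairs $(x^{\sigma_i},x^0)$ give the matrix
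$$\hat U_p(z)_{ji}=\sum_t\big(p_j(x_t^{\sigma_i})-p_j(x^0_t)\big)z^t .$$
For large $k$, both $x^{\sigma_i}_{-k}$ and $x^0_{-k}$ are at distance at least $k^{-2}/2$ from $y_j$, by (4). The term $t=-k$ therefore vanishes unless $\eta\ge k^{-2}/2$, and in that case its modulus is at most $Ck^2(az)^{-k}$. Each remaining term has modulus at most $z^t$. By dominated convergence,
$$\lim_{\eta\to0}\hat U_p(z)_{ji}=\sum_{t:\ x_t^{\sigma_i}=y_j}z^t .$$
The limit matrix is triangular, with diagonal entries at least $1$. Fix $\eta$ so small that $\det\hat U_p(z)\ne0$.

For any $g$, the function $\det(\hat U_g(z)+s\hat U_p(z))$ is then a polynomial of degree $m$ in $s$, so it has at most $m$ zeros. Openness was noted after Definition 1, and Theorem 1(iii) gives the floor. $\Box$

Theorem 2 and Proposition 1 give a generic converse to Lemma 1 of [1]. For a $C^2$ system with (A3) and $\rho\ne1$, and for an open dense set of $C^1$ coordinate changes near the identity, $\delta_M^*\to0$ holds if and only if (A4) holds.

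For two standard families, no change of coordinates is needed.

**Theorem 3.** *(i) Let $f(x)=Ax+b\varphi(x)$, with $b\in\mathbb R^n$ and $\varphi$ scalar and Lipschitz on $X$. If two distinct trajectories form an unstable pair, then $\delta_\infty^*(\mathrm{id})>0$.*

*(ii) Let $f$ be the time-$\tau$ map of a $C^1$ flow. Suppose two solutions $x(t),x'(t)$ stay in $X$ for all real $t$ and satisfy $\|x(t)-x'(t)\|\le Ce^{\lambda t}$ for $t\le0$, with $\lambda>0$. Let $g$ be a dictionary with $g(x(t))\not\equiv g(x'(t))$. Then $\delta_\infty^*(g)>0$ for every $\tau>0$, except possibly a finite set or a sequence tending to $0$.*

Proof: (i) Put $u=x-x'$ and $v_t=\varphi(x_t)-\varphi(x'_t)$. Then $(I-zA)\hat u=zb\,\hat v$, so $b\ne0$ and $\hat v\not\equiv0$. Moreover,
$$\det(I-zA)\,\hat u=z\operatorname{adj}(I-zA)\,b\,\hat v .$$
By shift invariance, the left side is the transform of an element of $\mathcal U(\mathrm{id})$. Lemma 2 applies with $W=v$.

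(ii) Write $g(x(t))-g(x'(t))=Nv(t)$, where $N$ is a constant injective $m\times r$ matrix and the $r\ge1$ components of $v$ are linearly independent. The Laplace transform $\tilde v(s)=\int_{\mathbb R}v(t)e^{-st}dt$ is analytic for $0<\operatorname{Re}s<\lambda$, and its components are linearly independent. Their Wronskian is therefore nonzero at some point $s_0$. Define
$$D(\xi)=\det\big[\tilde v(s_0),\ \tilde v(s_0+i\xi),\ \dots,\ \tilde v(s_0+i(r-1)\xi)\big].$$
Replacing the columns by their successive differences shows that $D(\xi)/(i\xi)^{r(r-1)/2}$ tends to this Wronskian as $\xi\to0$. Thus $D$ is a nonzero analytic function on $\mathbb R$, and its zeros have no finite accumulation point.

It remains to treat $\tau$ with $D(2\pi/\tau)\ne0$. Put $z=e^{-s_0\tau}$ and $v^\sigma_t=v(\sigma+t\tau)$. For every integer $k$,
$$\int_0^\tau \widehat{v^\sigma}(z)\,e^{-(s_0+2\pi ik/\tau)\sigma}\,d\sigma=\tilde v(s_0+2\pi ik/\tau).$$
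Hence the vectors $\widehat{v^\sigma}(z)$ span $\mathbb C^r$. Choose $r$ independent ones and let $W$ have the corresponding sequences as columns. The columns of $NW$ belong to $\mathcal U(g)$, so Lemma 2 applies. $\Box$

## 4 Approximate immersion via redundant observables

When $r<m$, Theorem 1 leaves room for a vanishing mismatch. We realize it by letting the observables contain faint copies of their own future values, which a recurrence with large matrix coefficients can read back.

### 4.1 Attaining the exponent

Fix $1\le r<m$, and put $k=m-r$ and $J=\binom{I_r}{0}\in\mathbb R^{m\times r}$.

**Lemma 3.** *There are an $m\times r$ polynomial matrix $V(\zeta)$ and an $m\times m$ matrix $S(\zeta)$ such that:*

*(a) $V(0)=J$;*

*(b) $S$ is a polynomial of degree $r$ in $\zeta^{-1}$, with constant term $I$ and determinant $1$;*

*(c) $SV$ is a polynomial divisible by $\zeta^k$, and its first $k$ rows vanish.*

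Proof: Put $V_{pi}=\binom{p-1}{i-1}\zeta^{p-i}$, which is zero for $p<i$. This gives (a). For row $p$, put $a=\max(0,p-k)$ and $\nu=r-a$, so that $a\le p-1$ and $p+\nu\le m$. Define
$$S_{p,p+\ell}=(-1)^\ell\binom\nu\ell\binom{p-1}a\binom{p+\ell-1}a^{-1}\zeta^{-\ell},\qquad0\le\ell\le\nu,$$
and let the other entries be zero. The matrix $S$ is upper triangular with unit diagonal, and $S_{1,r+1}=(-\zeta)^{-r}$. This gives (b). Next,
$$(SV)_{pi}=\zeta^{p-i}\binom{p-1}a\sum_{\ell=0}^\nu(-1)^\ell\binom\nu\ell\,\frac{\binom{p+\ell-1}{i-1}}{\binom{p+\ell-1}{a}} .$$
If $i>a$, the last quotient is a polynomial in $\ell$ of degree $i-1-a<\nu$, so its $\nu$-th difference vanishes. A nonzero entry therefore has $1\le i\le a$, which forces $p>k$ and $p-i\ge k$. $\Box$

Fix a closed ball containing $X$ in its interior. For $1\le q\le\infty$, let $\mathcal D^q$ be the complete metric space of $C^q$ maps $\mathbb R^n\to\mathbb R^m$ supported in this ball. In the rest of this section, $\omega$ is any positive function with $\omega(\kappa)\to\infty$, however slowly.

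**Theorem 4.** *Let $f$ and $g^0:\mathbb R^n\to\mathbb R^r$ be $C^q$, and let $m>r$. There are arbitrarily small $h\in\mathcal D^q$ such that $g=(g^0,0)+h$ admits a sequence of recurrences with*
$$\delta_j\to0,\qquad\kappa_j\to\infty,\qquad\delta_j\le\omega(\kappa_j)\,\kappa_j^{-(m-r)/r}.\tag{5}$$
*If $r(g^0)=r$, one can also arrange $r(g)=r$.*

Proof: Put $w=z^{-1}$. For a polynomial matrix $Z(w)=\sum_tZ_tw^t$, write $Z[g^0]=\sum_tZ_t\,g^0\circ f^t$. Let $\chi$ be a smooth cutoff, supported in the fixed ball and equal to $1$ on $X$. We construct polynomials $G_j(w)$ and $P_j(z)$, starting from $G_0=J$ and $P_0=I$, and set
$$g_j=(g^0,0)+\chi\,(G_j-J)[g^0].$$
If $M+1\ge\deg P_j$, the residual of $P_j$ for $g_j$ on $O_{M+1}$ is
$$(w^{M+1}P_jG_j)[g^0].\tag{6}$$

We maintain three properties: $P_j(0)=I$, $\det P_j=1$, and $P_jG_j$ has at least $k$ zero rows. By the last one, $P_jG_j=\Pi JR$ for a permutation matrix $\Pi$ and an $r\times r$ Laurent polynomial $R$. With $\zeta=sw^d$, where $0<s<1$ and $d\ge1$ is an integer, define
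$$G_{j+1}=P_j^{-1}\Pi\,V(\zeta)R,\qquad P_{j+1}=\Pi\,S(\zeta)\,\Pi^{-1}P_j .\tag{7}$$
Then
$$G_{j+1}-G_j=P_j^{-1}\Pi\,(V(\zeta)-J)R,\qquad P_{j+1}G_{j+1}=\Pi\,(SV)(\zeta)R .$$
Since $P_j^{-1}$ is a polynomial in $z$, we can fix $d$ so large that $G_{j+1}$ is a polynomial in $w$. Lemma 3 shows that the three properties persist.

All degrees are now bounded independently of $s$. As $s\to0$, Lemma 3 and (6) give
$$g_{j+1}-g_j\to0\ \text{ in }\mathcal D^q,\qquad cs^{-r}\le\kappa_{j+1}\le Cs^{-r},$$
and the mismatch of $P_{j+1}$ for $g_{j+1}$ is at most $Cs^k$. The constants depend on the earlier stages but not on $s$. For small $s$ we therefore have $\kappa_{j+1}>j$, and the mismatch is strictly less than
$$\min\{1/(j+1),\ \omega(\kappa_{j+1})\kappa_{j+1}^{-k/r}\}.$$

Changing the dictionary by at most $\eta$ on $X$ changes the mismatch of $P_i$ by at most $\kappa_i\eta$. We can thus choose the successive values of $s$ so small that $g_j-(g^0,0)$ converges within any prescribed neighborhood of $0$ in $\mathcal D^q$, and every inequality already obtained survives in the limit. This proves (5).

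Suppose $r(g^0)=r$. Then $r(g)\ge r$ for small $h$. We may assume $\omega(\kappa)\le\log2\kappa$, and then (5) and Theorem 1(i) exclude $r(g)>r$. $\Box$

Under (A3) and (A5), Theorem 2 supplies a smooth $g^0$ of rank $r$. Hence every exponent with $r<m$ in Theorem 1(i) is attained on every such system.

**Corollary 2.** *Suppose $f$ is $C^q$ and (A3) holds. Append $k\ge1$ states by $F(x,y)=(f(x),0)$, with constraint set $X\times[-1,1]^k$. There is a $C^q$ change of coordinates, arbitrarily close to the identity, after which the extended system satisfies (A1)–(A3) and $\delta_M^*\to0$. Its state admits recurrences with $\kappa_j\to\infty$ and $\delta_j\le\omega(\kappa_j)\kappa_j^{-k/n}$.*

Proof: Apply Theorem 4 with $g^0=\mathrm{id}$ and $m=n+k$, and put $\Phi(x,y)=(x,y)+h(x)$. For small $h$, this is a bi-Lipschitz diffeomorphism. The map $F$ satisfies (A1)–(A3) with the set $\mathcal A\times\{0\}$, and $\Phi$ preserves these hypotheses. For $\ell\ge1$ we have $\Phi(F^\ell(x,y))=g(f^\ell(x))$. So the recurrences in (5), padded with one zero coefficient, apply to the new state. $\Box$

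With $k=1$, convergence of $\delta_M^*$ is compatible with any smooth dynamics satisfying (A3). Taking $n=1$ and $f(x)=\tanh 2x$ shows that the exponent in Corollary 1 cannot be lowered in any dimension greater than one.

### 4.2 The logarithmic factor

**Proposition 2.** *Let $f(x)=\tanh2x$ and $X=[-2,2]$. There is a $C^\infty$ dictionary with $m=6$ and $r(g)=4$ that admits recurrences with $\kappa_j\to\infty$ and*
$$\delta_j\le\omega(\kappa_j)\,\kappa_j^{-1/2}(\log2\kappa_j)^{-1/2}.$$

Proof: Choose a smooth $g^0:\mathbb R\to\mathbb R^4$, supported in $(1/4,f(1/4))$, whose values at four points are the coordinate vectors. Each trajectory visits this interval at most once. Pairing the complete trajectories through the four points with the equilibrium $0$ gives $\hat U=I_4$, so $r(g^0)=4$. The single visit also gives
$$\sup_x\|Z[g^0](x)\|\le C\|Z\|_{\ell^\infty}\tag{8}$$
for every polynomial matrix $Z$.

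For $K=2^\nu$, consider the Rudin–Shapiro matrix [13]
$$H(z)=\prod_{i=0}^{\nu-1}\frac1{\sqrt2}\begin{pmatrix}1&z^{2^i}\\1&-z^{2^i}\end{pmatrix}.$$
It has degree $K-1$. By uniqueness of binary expansions, each coefficient is a single product of $\nu$ matrices of norm $2^{-1/2}$. Also $H^{-1}(z)=H(1/z)^\top$. Hence $\|H^{\pm1}\|_{\ell^\infty}\le2K^{-1/2}$ and $\|H^{\pm1}\|_{\ell^1}\le2K^{1/2}$.

Repeat the construction (7) with $\zeta=sw^{K+d}$ and the block matrices
$$V=\begin{pmatrix}I&0\\\zeta H&I\\\zeta^2I&2\zeta H^{-1}\end{pmatrix},\quad S=\begin{pmatrix}I&-2\zeta^{-1}H^{-1}&\zeta^{-2}I\\0&I&-\tfrac12\zeta^{-1}H\\0&0&I\end{pmatrix},\quad SV=\begin{pmatrix}0&0\\\tfrac12\zeta H&0\\\zeta^2I&2\zeta H^{-1}\end{pmatrix}.$$
Here $S$ is a polynomial in $z$ with constant term $I$ and determinant $1$, while $V-J$ is a polynomial in $w$ divisible by $w^d$. So $d$ can be fixed independently of $K$, and the three properties persist. The polynomial $G_{j+1}-G_j$ has degree at most $2K+C$ and coefficients of norm at most $Cs$.

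All derivatives of $f$ are bounded, so $\|g^0\circ f^t\|_{C^l}\le C_l^{\,t+1}$ for each $l$. Each stage requires smallness in only one $C^l$ norm. Put $s=e^{-\lambda K}$, with $\lambda$ large enough that $g_{j+1}-g_j\to0$ in that norm as $K\to\infty$. For large $K$,
$$cs^{-2}\le\kappa_{j+1}\le C(s^{-2}+s^{-1}K^{1/2})\le Cs^{-2},\qquad\log2\kappa_{j+1}\le CK .$$
By (6) and (8), the mismatch is at most $C(sK^{-1/2}+s^2)\le CsK^{-1/2}$. Its product with $(\kappa_{j+1}\log2\kappa_{j+1})^{1/2}$ stays bounded as $K\to\infty$, whereas $\omega(\kappa_{j+1})\to\infty$. The passage to the limit and the identification of the rank are as in Theorem 4. $\Box$

## 5 Computational aspects

**Other liftings.** The lower bounds are not specific to the companion form. Suppose (A3) holds, so that $O_{M+1}=O_\infty$ for large $M$ [1, Proposition 1]. Let $T$ be any bounded map on $O_\infty$, possibly discontinuous, with $T(f(x))-A_\xi T(x)\in\Delta$ and $C_\xi T(x)=x$. Let $A_L=A_\xi-LC_\xi$ be Schur stable. Iterating $T(f(x))\in A_LT(x)+Lx+\Delta$ gives
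$$f^{M+1}(x)-\sum_{j=0}^MC_\xi A_L^jL\,f^{M-j}(x)\ \in\ C_\xi A_L^{M+1}T(x)+\sum_{j=0}^MC_\xi A_L^j\Delta .$$
The first term on the right tends to zero uniformly. Hence the bounds of Section 3 for $g=\mathrm{id}$ hold with $\kappa=1+\sum_j\|C_\xi A_L^jL\|$, and with $\delta$ the supremum of the norm over the sets $\sum_{j\le M}C_\xi A_L^j\Delta$. For $L=0$, these are the sets by which [1] tightens the constraints.

**Finite samples.** On a fixed finite sample in $O_\infty$, the spans of the coordinates of $f^0,\dots,f^M$ eventually stop growing. The unregularized sampled mismatch is then exactly zero, even when the true floor is positive. The covering correction in [1, Proposition 3] therefore cannot be omitted for large $M$.

**Perturbed data.** If each sample carries an error of at most $\nu$, the residual bound becomes $\delta+\kappa\nu$. Under the hypotheses of Corollary 1, this bound is at least $c\nu^{1-1/n}$ for every recurrence.

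## 6 Examples

**Example 1.** Let $f(x)=2\max(-1,\min(1,x))$ and $X=[-3,3]$. The sequence $x_t=\min(2,2^{t+2})$ is a complete trajectory. The sequence $v_t=x_t-2x_{t-1}$ vanishes for $t<0$, and $v_0=-2$. Hence $2=|(P*v)_0|\le3\delta$ for every recurrence. Conversely, $|f(y)-\frac43y|\le\frac23$ on $f(X)=[-2,2]$. Therefore
$$\delta_M^*=\tfrac23\qquad\text{for all }M\ge1 .$$

**Example 2.** Keep this system and add one Lipschitz observable:
$$g(x)=\Big(x,\ \sum_{j\ge0}f^j(x)/j!\Big).$$
In the notation of Section 4, this corresponds to $G=(1,e^w)^\top$. Put $N=M+1$. For a polynomial $\phi$ of degree $2N-1$, integration by parts gives Hermite's identity
$$\sum_{j=0}^{2N-1}(-1)^jw^{2N-1-j}\big(\phi^{(j)}(1)e^w-\phi^{(j)}(0)\big)=w^{2N}\int_0^1\phi(t)e^{tw}dt .$$
Take $\phi=t^{N-1}(1-t)^N$ and $\phi=t^N(1-t)^{N-1}$, and divide by $\pm(N-1)!$. The left sides become the two rows of $w^NPG$ for a recurrence with $P(0)=I$. We have $\int_0^1\phi=(N-1)!\,N!/(2N)!$, and $|\phi^{(2N-1-i)}|\le(2N-1)!/i!$ at both endpoints. Since $|f^j|\le3$ on $X$,
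$$\delta\le3e\,\frac{N!}{(2N)!},\qquad\kappa\le2e\,\frac{(2N)!}{N!}.$$
The mismatch now decays factorially. Moreover $\delta\kappa\le6e^2$, so Theorem 1(ii) is attained up to a constant at every horizon.

**Example 3.** Both outcomes occur when $\rho=1$. On $\mathbb R^2=\mathbb C$, let $f(\xi)=\xi\,\psi(|\xi|^2)e^{i\mu|\xi|^2}$, where $\psi$ is smooth, equals $1$ on $[0,1]$, and lies in $(0,1)$ beyond $1$. Let $X$ be the disc of radius $2$. Then (A3) holds, $\Lambda$ is the unit disc, and $\rho=1$.

For $\mu=0$, we have $f^{M+1}-f^M\to0$ uniformly on $X$, so the floor is zero.

For $\mu=4\pi$ and every $|z|=1$, there are complete trajectories $\xi_0z^{-t}$ with $|\xi_0|^2\ge1/2$ and arbitrary phase. In real coordinates, their residual at $t=0$ is $\operatorname{Re}(\xi_0P(z)v)$, where $v=(1,-i)^\top$. Thus $\|P(z)v\|\le\sqrt2\,\delta$ on the unit circle, and the maximum principle gives $\delta\ge1/\sqrt2$.

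## 7 Conclusions

When the observables detect an unstable pair, their rank determines a sharp exponent in the trade-off between mismatch and gain, independently of the horizon. Full rank forces a positive floor, and it is generic under (A3) and (A5). One specially chosen redundant observable can remove the floor, at the cost of unbounded coefficients.

Three questions remain open here. We have not classified the critical case $\rho=1$. For $1<r<m$, we have determined the power of the logarithm only for $(m,r)=(6,4)$. Finally, our coordinate changes are not polynomial, and we do not know whether a polynomial map satisfying (A3) and (A5) can have $\delta_M^*\to0$ in its own coordinates.

## Appendix: Proof of Proposition 1

(i) Choose $N$ and $\eta>0$ such that $\|Df^N\|\le1$ on $\Lambda+2\eta\mathbb B_n$. Then $f^N$ maps $\Lambda+\eta\mathbb B_n$ into itself, and it does not increase the distance between points of this set that are at most $\eta$ apart. The compact sets $f^t(O_\infty)$ decrease to $\Lambda$, so they eventually lie in this set.

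Using (A1) for the initial and intermediate steps, we get $\|f^t(x)-f^t(y)\|\le C\|x-y\|$ for all $t$ and all sufficiently close $x,y\in O_\infty$. Boundedness of $X$ extends the estimate to all pairs. Since $O_\infty=O_k$ for large $k$, (A4) follows.

(ii) Choose $1<a<\rho<b<a^2$. Then $\|Df^t\|\le Cb^t$ on $\Lambda$. For each $N$, take $x\in\Lambda$ and a unit vector $v$ with $\|Df^N(x)v\|\ge\rho^N$. Let $t_N\in\{0,\dots,N\}$ maximize $a^{-t}\|Df^t(x)v\|$. The maximum lies between $(\rho/a)^N$ and $C(b/a)^{t_N}$, so $t_N\to\infty$.

Move time $t_N$ to $0$, normalize, and pass to a diagonal subsequence. This gives a backward trajectory $(x_t)_{t\le0}$ in $\Lambda$ and vectors $v_t$ with
$$v_{t+1}=Df(x_t)v_t,\qquad\|v_0\|=1,\qquad\|v_t\|\le a^t .$$

Let $R_t(h)=f(x_t+h)-f(x_t)-Df(x_t)h$. For $\|h\|,\|h'\|\le1$, we have
$$\|R_t(h)-R_t(h')\|\le C\max(\|h\|,\|h'\|)\,\|h-h'\|.$$
In the norm $\|h\|_a=\sup_{t\le0}a^{-t}\|h_t\|$, consider the equation $h=\sigma v+\mathcal N(h)$, where
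$$\mathcal N(h)_t=\sum_{j<t}Df^{t-j-1}(x_{j+1})R_j(h_j).$$
Since $\sum_{j<t}b^{t-j-1}a^{2j}=a^{2t}/(a^2-b)$, the map $\mathcal N$ is $\frac14$-Lipschitz on the ball $\|h\|_a\le2\sigma_0$ when $\sigma_0$ is small. Also $\mathcal N(0)=0$. For $0\le\sigma\le\sigma_0$, the contraction principle gives a solution $h^\sigma$, continuous in $\sigma$, with $\|h^\sigma-\sigma v\|_a\le\sigma/2$.

The equation implies $h^\sigma_{t+1}=Df(x_t)h_t^\sigma+R_t(h_t^\sigma)$, so $x_t^\sigma=x_t+h_t^\sigma$ is a backward trajectory. If $2\sigma_0\le\epsilon$, it lies in $X$ and therefore extends to a complete trajectory. Finally, $\|x_0^\sigma-x_0^0\|\ge\sigma/2$, while $\|x_t^\sigma-x_t^0\|\le2\sigma a^t\to0$ as $t\to-\infty$. This is incompatible with (A4). $\Box$
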